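\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Bootstrapping Conditional Value-at-Risk at All Horizons in Stationary GARCH(1,1) Models with Possibly Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

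\begin{document}
\maketitle

\begin{abstract}
The conditional Value-at-Risk (VaR) of an $h$-period return is estimated by filtered historical simulation from $n$ recentered, kernel-smoothed residuals of a strictly stationary GARCH(1,1) model. The parameter is interior, the innovations are iid and centered with a positive smooth density and slightly more than four moments, and the VaR level stays below the probability of a loss. No moment of the returns is assumed. Uniformly over all $h\ge1$, the error in the logarithm of the VaR is $O_p(n^{-1/2})$ if the returns have finite variance and $O_p(n^{-1/2}(1+\log h))$ otherwise. Under a standard contiguity condition, no estimator can avoid this logarithm. The reversed-tails interval of the fixed-design residual bootstrap has asymptotically exact coverage, uniformly in $h$, in every stationary case including IGARCH. Outside IGARCH the bootstrap also gives a simultaneous band for all horizons. In contrast, if persistence exceeds one and $\log h/\sqrt n\to\infty$, the coverage of the equal-tailed percentile interval tends to one half.
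\end{abstract}

\section{Introduction}

Volatility models are usually fitted to daily returns, whereas capital requirements concern losses over ten days, several months or a year. Beyond the first period, the conditional Value-at-Risk (VaR) of a GARCH model has no product form. It is computed by feeding resampled residuals through the fitted recursion, a method known as filtered historical simulation (Barone-Adesi et al., 1999). Every simulated step reuses the same estimated parameters and the same residuals. One therefore needs to know how estimation risk accumulates with the horizon, and whether it can still be quantified.

For one period the answer is known. Gao and Song (2008) and Francq and Zako\"ian (2015) derive the limit distribution, and Christoffersen and Gon\c{c}alves (2005) propose bootstrap intervals. Beutner, Heinemann and Smeekes (2024), henceforth BHS, prove that a fixed-design residual bootstrap is consistent. Their simulations favor the reversed-tails (RT) interval over the equal-tailed percentile (EP) interval. For several periods, Pascual et al.\ (2006) study a GARCH bootstrap by simulation. M\"uller et al.\ (2006) and Vianna (2026) give limit theory for residual-based predictors and impulse responses, with the horizon held fixed.

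The one-period theory does not need the returns to have a variance. This matters because fitted persistence is often close to one and sometimes above it. At long horizons, however, the existence of the variance changes the target itself. The volatility has a power tail with an index $\kappa$ that depends on the parameters and on the whole innovation distribution (Kesten, 1973; Goldie, 1991; Mikosch and St\u{a}ric\u{a}, 2000). If $\kappa<2$, cumulative returns grow like $h^{1/\kappa}$ and have a stable limit (Bartkiewicz et al., 2011). We know of no inference theory for the multi-period VaR that covers growing horizons in this range.

This paper provides one for strictly stationary GARCH(1,1) models, with no restriction linking the horizon to the sample size. It requires Assumptions \ref{a1}--\ref{a3} below and uses recentered, smoothed residuals. With finite variance, which serves as the benchmark, the error in log VaR is of order $n^{-1/2}$ at all horizons. With infinite variance the bound becomes $(1+\log h)/\sqrt n$, and contiguous alternatives show that no estimator does better. The main result is that the RT interval is valid uniformly in $h$ in both cases and on the IGARCH boundary between them. The user need not know which case applies. The EP interval does not have this property.

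The logarithm is what the approximation $h^{1/\kappa}$ suggests, as in extreme quantile extrapolation (Weissman, 1978). A stable limit theorem cannot justify it, because its $o(1)$ remainder may exceed the estimation error whenever $\log h=o(\sqrt n)$. We instead determine the \emph{derivative} of the $h$-period quantile with respect to the parameters and the innovation distribution, uniformly in $h$ and in a norm weak enough for empirical distributions. Several devices are borrowed: the conditional-mean formula for quantile derivatives (Gouri\'eroux et al., 2000), Cram\'er's change of measure as used by Goldie (1991), conditional smoothing in the manner of G\"otze and Hipp (1983), and a telescoping of characteristic functions related to that of Bartkiewicz et al.\ (2011).

Section 2 defines the multi-period VaR. Section 3 treats estimation, Section 4 the bootstrap, and Section 5 concludes. Appendix A derives the theorems from the derivative estimate, which is proved in Appendix B together with the results on residuals.

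\section{Model}

The log-returns follow
\begin{equation}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_{t+1}^2=\omega_0+a_0\epsilon_t^2+\beta_0\sigma_t^2,
\end{equation}
where the $\eta_t$ are iid with distribution function $F$ and $\theta_0=(\omega_0,a_0,\beta_0)'$.

A triple $P=(\theta,x,G)$ consists of a parameter, a current variance $x\ge\omega$ and an innovation distribution. With $y_1,y_2,\dots$ iid from $G$ and $A(y)=ay^2+\beta$, it generates
\begin{equation}\label{path}
s_1^2=x,\qquad s_{t+1}^2=\omega+A(y_t)s_t^2,\qquad S_h=\sum_{t=1}^h s_ty_t .
\end{equation}
Fix $\alpha\in(0,1)$ and let $\VaR_h(P)$ be minus the $\alpha$-quantile of $S_h$. The VaR of $\epsilon_{n+1}+\dots+\epsilon_{n+h}$, given the returns up to time $n$, is
\[
V_{n,h}=\VaR_h(\theta_0,\sigma_{n+1}^2,F).
\]
We distinguish three cases:
\[
\text{(I)}\ \ a_0+\beta_0<1,\qquad \text{(II)}\ \ a_0+\beta_0=1,\qquad \text{(III)}\ \ a_0+\beta_0>1 .
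\]
The returns have finite variance only in case I. In cases II and III, and for $P$ near the truth, let $\kappa(P)$ be the positive root of $\E[A(y_1)^{\kappa/2}]=1$. Its true value $\kappa_0$ equals $2$ in case II and lies in $(0,2)$ in case III. Put
\[
d_h=1\ \text{ in case I},\qquad d_h=1+\log h\ \text{ in cases II and III}.
\]

\section{Estimation}

Let $\tilde\sigma_t(\theta)$ be the volatility filtered from $\epsilon_1,\dots,\epsilon_{t-1}$ with a fixed starting value. Let $\hat\theta_n$ minimize $\sum_{t\le n}\{\epsilon_t^2/\tilde\sigma_t^2(\theta)+\log\tilde\sigma_t^2(\theta)\}$ over $\Theta$. The residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$ have mean $\bar\eta$ and empirical distribution function $\hat F_n$. With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{smooth}
\hat G_n(y)=\frac1n\sum_{t=1}^n\Phi\big(n^{1/3}(y-\hat\eta_t+\bar\eta)\big),\qquad
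\hat V_{n,h}=\VaR_h\big(\hat\theta_n,\tilde\sigma_{n+1}^2(\hat\theta_n),\hat G_n\big).
\end{equation}
A draw from $\hat G_n$ is a recentered residual plus a small normal perturbation. We work throughout with exact simulation and bootstrap distributions, so Monte Carlo error is ignored. Write $\br y=1+|y|$.

\begin{assumption}[Parameter and stationarity]\label{a1}
$\Theta\subset(0,\infty)^2\times(0,1)$ is compact with $\theta_0$ in its interior, $\E\log(a_0\eta_t^2+\beta_0)<0$, and $\{\epsilon_t\}$ is the strictly stationary solution.
\end{assumption}

\begin{assumption}[Innovations]\label{a2}
$\E\eta_t=0$ and $\E\eta_t^2=1$. The density $f$ of $F$ is positive and absolutely continuous, with $|f'(y)|\le C\br y^{-p-2}$ for some $p>4$.
\end{assumption}

\begin{assumption}[Level]\label{a3}
For each $x\ge\omega_0$, $\inf_{h\ge1}\PP(S_h<0)>\alpha$ under $(\theta_0,x,F)$.
\end{assumption}

Assumption \ref{a2} allows skewness and includes the normal law and standardized Student laws with more than four degrees of freedom. Assumption \ref{a3} makes the VaR positive. For symmetric $F$ it reduces to $\alpha<1/2$. The logarithm of a ratio is read as $\infty$ if either term is not positive; the probability that this happens at some horizon tends to zero.

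Let $\zeta_n=(\sigma_{n+1}^2(\theta_0),\partial\sigma^2_{n+1}(\theta_0)/\partial\theta)$, where $\sigma_t(\theta)$ is filtered from the infinite past. The law of $\zeta_n$ does not depend on $n$. Define the sequence of errors
\[
Z_n=\Big(\frac{\sqrt n}{d_h}\log\frac{\hat V_{n,h}}{V_{n,h}}\Big)_{h\ge1}.
\]

\begin{theorem}[Estimation error]\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] In all three cases, $\sup_{h\ge1}|Z_{n,h}|=O_p(1)$.
\item[(ii)] In cases I and III, $(\zeta_n,Z_n)$ converges weakly in $\R^4\times\ell^\infty$ to a pair $(\zeta,Z)$ such that $Z$ is centered Gaussian given $\zeta$. The conditional standard deviations of the $Z_h$ are positive and converge, as $h\to\infty$, to a nonrandom $\tau>0$.
\end{enumerate}
\end{theorem}

In case III, $\tau^2$ is the asymptotic variance of the plug-in estimator of $1/\kappa_0$. Estimators of this type are studied by Berkes et al.\ (2003). Long-horizon estimation risk thus reduces to uncertainty about the tail index. The next result shows that the factor $\log h$ belongs to the problem, even if $F$ is known.

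\begin{theorem}[Lower bound]\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold in case II or III, and put $\theta_n=\theta_0+(0,0,n^{-1/2})'$. Suppose that the laws of the sample under $(\theta_0,F)$ and $(\theta_n,F)$ are mutually contiguous. If $h_n\to\infty$, no estimator $\check V_n$ satisfies
\[
\log(\check V_n/V_{n,h_n})=o_p(n^{-1/2}\log h_n)
\]
under both laws, where $V_{n,h_n}$ is the VaR under the respective law.
\end{theorem}

Contiguity follows from local asymptotic normality, which holds if $F$ has finite Fisher information for location and scale (Drost and Klaassen, 1997).

\section{Bootstrap}

\subsection{Fixed-design Residual Bootstrap}

The first two steps below are those of BHS. The third replaces their one-period formula.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Draw $\eta_1^*,\dots,\eta_n^*$ independently from $\hat F_n$ and set $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\eta_t^*$.
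\item Let $\hat\theta_n^*$ minimize $\sum_t\{\epsilon_t^{*2}/\tilde\sigma_t^2(\theta)+\log\tilde\sigma_t^2(\theta)\}$ over $\Theta$, with $\tilde\sigma_t$ still computed from the original returns.
\item Form $\hat G_n^*$ as in \eqref{smooth} from $\hat\eta_t^*=\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$, and set
$\hat V_{n,h}^*=\VaR_h(\hat\theta_n^*,\tilde\sigma_{n+1}^2(\hat\theta_n^*),\hat G_n^*)$.
\end{enumerate}
\end{algorithm}

Write $\PP^*$ for probability given the data, and $Z_{n,h}^*=\sqrt n\,d_h^{-1}\log(\hat V^*_{n,h}/\hat V_{n,h})$.

\subsection{Bootstrap Confidence Intervals for VaR}

Let $Q_{n,h}^*$ be the bootstrap quantile function of $\hat V_{n,h}^*$ and fix $\gamma\in(0,1)$. In the terminology of BHS,
\begin{align*}
RT_{n,h}&=\big[Q^*_{n,h}(\gamma/2),\ Q^*_{n,h}(1-\gamma/2)\big],\\
EP_{n,h}&=\big[2\hat V_{n,h}-Q^*_{n,h}(1-\gamma/2),\ 2\hat V_{n,h}-Q^*_{n,h}(\gamma/2)\big].
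\end{align*}

\begin{theorem}[Bootstrap validity]\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] In all three cases,
\[
\sup_{h\ge1}\big|\PP(V_{n,h}\in RT_{n,h})-(1-\gamma)\big|\to0 .
\]
\item[(ii)] In cases I and III, the bounded Lipschitz distance on $\ell^\infty$ between the bootstrap law of $Z_n^*$ and the law of $Z$ given $\zeta=\zeta_n$ tends to zero in probability. If $k_n^*$ is the bootstrap $(1-\gamma)$-quantile of $\sup_h|Z^*_{n,h}|$, then
\[
\PP\big(|\log(\hat V_{n,h}/V_{n,h})|\le k_n^*d_h/\sqrt n\ \text{ for all }h\ge1\big)\to1-\gamma .
\]
\end{enumerate}
\end{theorem}

The proof of part (i) does not use a normal approximation to the VaR estimator. In case II the estimated tail index falls on either side of $2$, and the size of the error may depend on the side. Coverage of the RT interval depends only on the \emph{sign} of $\hat V^*_{n,h}-V_{n,h}$, and we show that this is asymptotically the sign of a Gaussian linear statistic. This is a form of the transformation invariance of Efron's (1981) percentile interval. The EP interval has no such protection.

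\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold in case III, and let $\tau\log h_n/\sqrt n\to\lambda\in(0,\infty]$. If $\lambda<\infty$, the coverage of $EP_{n,h_n}$ tends to
\[
\PP\big(2-e^{\lambda z_\gamma}\le e^{\lambda N}\le 2-e^{-\lambda z_\gamma}\big),
\]
where $N$ is standard normal and $z_\gamma=\Phi^{-1}(1-\gamma/2)$. If $\lambda=\infty$, it tends to $1/2$ for every $\gamma$.
\end{corollary}

\section{Concluding Remarks}

Under our assumptions, the relative estimation risk of a GARCH(1,1) VaR stays of order $n^{-1/2}$ over all horizons when returns have finite variance, and otherwise it acquires a factor $\log h$. One bootstrap interval is valid throughout. This gives a reason, separate from the small-sample evidence of BHS, to prefer reversed tails.

The results are uniform in the horizon but pointwise in $(\theta_0,F)$, and we report no finite-sample evidence. The proofs do not cover higher-order or asymmetric recursions, an estimated drift, or unsmoothed residuals. The simultaneous band is not established in case II.

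\appendix
\section{Proofs of Main Results}

Fix $2<\nu<\nu'<p/2$ and put $\|g\|=\sup_y\br y^\nu|g(y)|$. Let $\cC$ be the separable Banach space of continuous $g$ with $\br y^\nu g(y)\to0$ as $|y|\to\infty$. A sequence $P_n=(\theta_n,x_n,G_n)$ is \emph{regular} with limit $P_0=(\theta_0,x_0,F)$ if
\begin{itemize}
\item $\theta_n\to\theta_0$, $x_n\to x_0$ and $\|G_n-F\|\to0$;
\item each $G_n$ has mean zero and a positive density $G_n'$;
\item $\sup_y\br yG_n'(y)$ and the $\frac12$-H\"older constant of $G_n'$ are bounded in $n$.
\end{itemize}
Then $G_n'\to f$ uniformly, and moments of order below $\nu$ converge.

A \emph{direction} is $\dot P=(\dot\theta,\dot x,g)\in\R^4\times\cC$ with $\int g=0$. A dot on a function of the path \eqref{path} denotes its derivative by the chain rule, with $\dot y_t=-g(y_t)/G'(y_t)$. Since $-\int H'g=\E[H'(y)\dot y]$, integration by parts shows that expectations of dotted quantities are derivatives along the segment $P+\lambda\dot P$. Put
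\[
\ell_t=\dot s_t/s_t,\qquad b(y)=(\dot ay^2+\dot\beta+2ay\dot y)/A(y),\qquad v=\E y^2 .
\]
With $X=(q-S_{h-1})/s_h$ we have $\PP(S_h\le q)=\E G(X)$. The derivatives of this probability in $q$ and in direction $\dot P$ are
\begin{equation}\label{fg}
f_h(q)=\E\frac{G'(X)}{s_h},\qquad
g_h(q)=\E\Big[g(X)-G'(X)\Big(\frac{\dot S_{h-1}}{s_h}+X\ell_h\Big)\Big].
\end{equation}
Conditioning on $y_1,\dots,y_{h-1}$ also shows that $-g_h$ is the continuous density of the signed measure $\E[\dot S_h;S_h\in\cdot\,]$. The derivative of $\log\VaR_h$ is
\[
\cE_h(P,\dot P)=-\frac{g_h(q)}{qf_h(q)},\qquad q=-\VaR_h(P).
\]
In case I let $\Lambda(P,\dot P)$ be the derivative of $\frac12\log\{\omega v/(1-av-\beta)\}$. In cases II and III let
\[
\Lambda(P,\dot P)=-\frac{\dot\kappa}{\kappa}=\frac{\E[A^{\kappa/2}b]}{\E[A^{\kappa/2}\log A]} .
\]

\begin{proposition}\label{key}
Let Assumptions \ref{a1}--\ref{a3} hold, let $P_n$ be regular with limit $P_0$, and let $\dot P_n\to\dot P$. For large $n$, $\VaR_h(P_n)>0$ for all $h$. Moreover:
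\begin{enumerate}
\item[(a)] for fixed $h$, $\cE_h(P_n,\dot P_n)\to\cE_h(P_0,\dot P)$;
\item[(b)] if $h_n\to\infty$, there are $\mu_n>0$ with
$\cE_{h_n}(P_n,\dot P_n)=\mu_n\{\Lambda(P_0,\dot P)+o(1)\}$.
\end{enumerate}
In case I, $\mu_n=1$. In case III, $\mu_n\sim\kappa_0^{-1}\log h_n$. In case II, $\mu_n=O(\log h_n)$, and $\mu_n\ge c\log h_n$ for some $c>0$ whenever $\kappa(P_n)\le2$.
\end{proposition}

The proof is in Appendix B.1. Suppose $P_n$ and $P_n'$ are regular and $\sqrt n(P_n'-P_n)\to\dot P$. Any sequence of points on the connecting segments is regular. By the mean value theorem, (a) and (b) therefore also hold for
\begin{equation}\label{mv}
\sqrt n\log\{\VaR_h(P_n')/\VaR_h(P_n)\}
\end{equation}
in place of $\cE_h(P_n,\dot P_n)$.

Let $D_t(\theta)=\partial\log\sigma_t(\theta)/\partial\theta$, $D_t=D_t(\theta_0)$, $\Omega=\E D_t$ and $J=\E D_tD_t'$. Put
\[
W_n=\sqrt n(\hat\theta_n-\theta_0,\hat G_n-F),\qquad W_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n,\hat G_n^*-\hat G_n).
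\]
By Lemma \ref{l7}, $(\zeta_n,W_n,W_n^*)$ converges weakly to a triple $(\zeta,W,W^*)$ with independent components, where $W$ and $W^*$ have the same Gaussian law. The regularity constants of $\hat G_n$ and $\hat G_n^*$ are tight. Writing $\zeta_n=(x_n,x_n^\theta)$, stationarity and a Taylor expansion give
\[
\sqrt n\{\tilde\sigma^2_{n+1}(\hat\theta_n)-x_n\}=\sqrt n(\hat\theta_n-\theta_0)'x_n^\theta+o_p(1),
\]
and likewise for $\hat\theta_n^*$. Almost sure representations along subsequences thus allow us to apply \eqref{mv} to the true, estimated and bootstrap triples.

For $\zeta=(x,x^\theta)$ take $P=(\theta_0,x,F)$ and $\dot P=(u,u'x^\theta,g)$, and define the linear functionals
\[
\cL_h(\zeta)(u,g)=\cE_h(P,\dot P),\qquad \cL_\infty(\zeta)(u,g)=\Lambda(P,\dot P).
\]
The second does not depend on $\zeta$.

\begin{proof}[Proof of Theorem \ref{t1}]
Every sequence of horizons has a subsequence that is constant or tends to infinity. Hence \eqref{mv} gives (i). In cases I and III the same argument gives
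\begin{equation}\label{lin}
\sup_h\Big|Z_{n,h}-\frac{\cL_h(\zeta_n)W_n}{d_h}\Big|+\sup_h\Big|Z^*_{n,h}-\frac{\cL_h(\zeta_n)W^*_n}{d_h}\Big|=o_p(1).
\end{equation}
Proposition \ref{key} also shows that $(\zeta,W)\mapsto(\cL_h(\zeta)W/d_h)_h$ is continuous with values in the space of convergent sequences. The limit in $h$ is $\cL_\infty W$ in case I and $\cL_\infty W/\kappa_0$ in case III. This proves (ii), apart from positivity of the variances.

We show, in all three cases and for $1\le h\le\infty$, that $\cL_h(\zeta)W$ is nondegenerate for fixed $\zeta$. Put $\vartheta=2(\omega_0,a_0,0)'$. Homogeneity of $\sigma_t^2(\theta)$ in $(\omega,a)$ gives $D_t'\vartheta=1$, so $J^{-1}\Omega=\vartheta$, $\Omega'\vartheta=1$ and $\vartheta'x^\theta=2x$. In the direction $(\vartheta,yf(y))$ we have $\dot y=-y$, $\dot s_t=s_t$, $b=0$ and $\dot S_h=0$. All the functionals $\cL_h(\zeta)$ vanish there.

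Now let $g_0$ be smooth and compactly supported with $\int g_0=0$. By Lemma \ref{l7}, the covariance of $W$ with the limit of $n^{-1/2}\sum_t(g_0'/f)(\eta_t)$ equals $(0,g_0)$ plus a multiple of $(\vartheta,yf(y))$. Degeneracy would therefore imply $\cL_h(\zeta)(0,g_0)=0$ for all such $g_0$.

Up to a nonzero factor, $\cL_h(\zeta)(0,g_0)=\int I\,dg_0$ for a function $I$, which would then be affine almost everywhere. For $h=\infty$, $I(y)$ is $y^2$ or $A(y)^{\kappa_0/2}$, and neither is affine. For finite $h$, $I(y)=\sum_j\PP(S_h\le q\mid y_j=y)$ is bounded, so it would be constant. If $h=1$, it is a nonconstant indicator. If $h>1$, the term $j=h$ is nonincreasing, and each other term is continuously differentiable with derivative $-\E[G'(X)s_j/s_h\mid y_j=0]<0$ at zero. Hence $I$ is not constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The quantity $V^\circ(\theta)=\VaR_{h_n}(\theta,\tilde\sigma^2_{n+1}(\theta),F)$ is a function of the sample. When $\theta\in\{\theta_0,\theta_n\}$ is the true parameter, the current variance is tight and the filtering error is exponentially small. Thus \eqref{mv} with $\dot P=0$ gives $\log(V^\circ(\theta)/V_{n,h_n})=o_p(n^{-1/2}\log h_n)$.

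If $\check V_n$ existed, contiguity would give $\log(V^\circ(\theta_n)/V^\circ(\theta_0))=o_p(n^{-1/2}\log h_n)$ under $\theta_0$. On the segment between these two triples, however, $\kappa\le2$ and $b=1/A>0$. So $\mu_n\ge c\log h_n$ and $\Lambda>0$, which contradicts \eqref{mv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) It suffices to treat $h_n\equiv h$ and $h_n\to h=\infty$. Apply \eqref{mv} between the true triple and the bootstrap triple. The limit $\cL_h(\zeta)(W+W^*)$ is almost surely nonzero. Hence, with probability tending to one,
\[
\operatorname{sign}(\hat V^*_{n,h_n}-V_{n,h_n})=\operatorname{sign}\cL_h(\zeta_n)(W_n+W_n^*)\ne0 .
\]
Let $t(\zeta)>0$ be the conditional standard deviation of $\cL_h(\zeta)W$. Both $\PP^*(\hat V^*_{n,h_n}\le V_{n,h_n})$ and $\PP^*(\hat V^*_{n,h_n}<V_{n,h_n})$ equal
\[
\Phi\big(-\cL_h(\zeta_n)W_n/t(\zeta_n)\big)+o_p(1),
\]
which is asymptotically uniform on $(0,1)$. Up to an event of vanishing probability, $RT_{n,h_n}$ covers $V_{n,h_n}$ exactly when this variable lies in $(\gamma/2,1-\gamma/2)$.

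(ii) The maps $(\cL_h(\zeta_n)/d_h)_h$ are linear with tight operator norms. The first claim thus follows from \eqref{lin} and Lemma \ref{l7}. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function, strictly increasing on $[0,\infty)$ (Davydov et al., 1998). The conditional $(1-\gamma)$-quantile $k(\zeta)$ of $\sup_h|Z_h|$ is therefore continuous in $\zeta$, and $k_n^*-k(\zeta_n)=o_p(1)$. The coverage tends to $\PP(\sup_h|Z_h|\le k(\zeta))=1-\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Put $\lambda_n=\tau d_{h_n}/\sqrt n$. By \eqref{lin}, $V_{n,h_n}/\hat V_{n,h_n}=e^{\lambda_nN_n}$ with $N_n$ asymptotically standard normal. The two bootstrap quantiles equal $\hat V_{n,h_n}\exp\{\lambda_n(\pm z_\gamma+o_p(1))\}$. This gives the formula for finite $\lambda$. If $\lambda=\infty$, the lower endpoint is negative with probability tending to one and the upper endpoint is $(2+o_p(1))\hat V_{n,h_n}$. The coverage then tends to $\PP(N<0)$.
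\end{proof}

\section{Auxiliary Results and Proofs}

\subsection{Non-bootstrap Lemmas}

Fix $P_n$ and $\dot P_n$ as in Proposition \ref{key}, and let $h=h_n\to\infty$. We take $n$ large and usually suppress it. Thus expectations are under $P_n$, $\kappa=\kappa(P_n)\to\kappa_0$, and $\Lambda=\Lambda(P_n,\dot P_n)\to\Lambda(P_0,\dot P)$. The constants $C,c>0$ and $\rho<1$ may change from line to line. They do not depend on $n$, on time indices, on the frequency $z$ or on the state $s$.

In case III choose $0<\delta<\min(1,\kappa_0)$ with $1+\delta>\kappa_0$. In cases I and II put $\delta=1$ and choose also $1<\delta'<\min(2,\nu-1)$. Then
\begin{equation}\label{contr}
\E A^{\delta/2}\le\rho,\qquad\text{and in cases I and II}\quad \E A^{\delta'/2}\le\rho .
\end{equation}
We have $\E y=\E\dot y=0$ and $|b|\le C(1+|\dot y|/\br y)$. The function $\dot y$ is bounded on compact sets, and $\E[|\dot y|H(y)]=\int|g|H$. Hence
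\begin{equation}\label{ui}
(\br y+|\dot y|)\br y^{j}\ \text{ is uniformly integrable for each }j<\nu-1 .
\end{equation}
Let $\bar s$ have the stationary law of $s_t$. Put $w_j(u)=\min(|u|^j,1)$ and $w=w_{1+\delta}$.

For given $t$ let $\Pi_k=\prod_{i=1}^kA(y_{t-i})$ and $B_k=\sum_{i=1}^kb(y_{t-i})$. Then
\begin{equation}\label{ser}
s_t^2=\sum_{k=0}^{t-1}\omega_k\Pi_k,\qquad
2\ell_t=\sum_{k=0}^{t-1}\frac{\omega_k\Pi_k}{s_t^2}\Big(B_k+\frac{\dot\omega_k}{\omega_k}\Big),
\end{equation}
where $\omega_{t-1}=x$ and $\omega_k=\omega$ otherwise. The first lemma shows that a volatility of size $r$ has logarithmic derivative close to $\Lambda\log r$.

\begin{lemma}\label{l1}
In cases II and III the following hold.
\begin{enumerate}
\item[(a)] $\PP(s_t>r)+\PP(\bar s>r)\le Cr^{-\kappa}$ for $r>0$, and $\PP(\bar s>r)\ge cr^{-\kappa}$ for $r\ge1$.
\item[(b)] For each $\varepsilon>0$ and all $r>0$,
$\E[|\ell_t-\Lambda\log r|;s_t>r]\le(\varepsilon|\log r|+C_\varepsilon)r^{-\kappa}$.
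\item[(c)] If $r_n\to\infty$, then $\PP(\bar s>\lambda r_n)/\PP(\bar s>r_n)\to\lambda^{-\kappa_0}$ for all $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Et$ refer to iid innovations with law $A^{\kappa/2}dG$. Under this law $T_k=\log\Pi_k$ has drift bounded away from zero, and its increments have bounded second moment. By the definition of $\Lambda$ and by \eqref{ui}, $M_k=B_k-\Lambda T_k$ is a centered random walk with uniformly integrable increments.

Let $\tau_j=\min\{k\ge0:T_k\ge j\}$. For $j\ge0$, Lorden's (1970) inequality bounds the mean overshoot by the second moment of an increment divided by the drift. Hence $\Et\tau_j\le C(1+|j|)$ for all $j$. Split each increment of $M_k$ into a bounded centered part and a centered part with small absolute mean. Wald's identities then give $\Et|M_{\tau_j}|\le\varepsilon|j|+C_\varepsilon$. Further, by \eqref{contr},
\[
\sum_k\Et[1+|M_k|;T_k<1]\le C\sum_k\E[\Pi_k^{\delta/2}(1+|M_k|)]\le C .
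\]
Restarting the walk at $\tau_j$ yields
\begin{equation}\label{occ}
\sum_k\Et\,\ind\{j\le T_k<j+1\}\le C,\qquad
\sum_k\Et[|M_k|;j\le T_k<j+1]\le\varepsilon|j|+C_\varepsilon .
\end{equation}

Put $l=\log r^2$ and $m_k=\min(\Pi_k/r^2,1)$. On $\{s_t>r\}$ we have $\sum_jm_j\ge c$, and the $k$th weight in \eqref{ser} is at most $Cm_k$. Therefore
\[
\E[|2\ell_t-\Lambda l|;s_t>r]\le C\sum_{j,k}\E[m_jm_k(1+|B_k-\Lambda l|)].
\]
For the larger of the two indices use $m_i\le(\Pi_i/r^2)^{\delta/2}$. Sum over that index, using independence and $\sum_i\E[\Pi_i^{\delta/2}(1+|B_i|)]\le C$. The result is at most
\[
C\sum_k\E\big[m_k(\Pi_k/r^2)^{\delta/2}(1+|B_k-\Lambda l|)\big]
\le Cr^{-\kappa}\sum_k\Et\big[e^{-c|T_k-l|}(1+|M_k|)\big],
\]
because $\delta<\kappa_0<2+\delta$. Now \eqref{occ} gives (b).

The same computation without the factor $1+|B_k-\Lambda l|$ gives the upper bounds in (a). For the lower bound, use $\bar s^2\ge\omega\max_k\Pi_k$, the identity $\PP(\tau_j<\infty)=\Et\exp(-\kappa T_{\tau_j}/2)$, Jensen's inequality and the overshoot bound.

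For (c), take a subsequential limit $H(\lambda)$ of these monotone functions. By (a), $\lambda^{\kappa_0}H(\lambda)$ is bounded. Stationarity gives $\PP(\bar s>r)=\PP(\omega+A\bar s^2>r^2)$. By (a) and \eqref{ui} we may pass to the limit, which gives $H(\lambda)=\E_{P_0}H(\lambda/\sqrt A)$. In particular $H$ is continuous and $H(1)=1$. Thus $u\mapsto e^{\kappa_0u}H(e^u)$ is a bounded harmonic function of a random walk whose steps have a density. Such functions are constant (Choquet and Deny, 1960).
\end{proof}

Put $\psi(z)=\E w_2(z\bar s)$ and define the scale $R$ by $h\psi(1/R)=1$. Since $cz^2\le\psi(z)\le C|z|^\delta$ for $|z|\le1$, we have $\log R\asymp\log h$. In cases I, II and III respectively, define $\mu=\mu_n$ as
\[
1,\qquad h\,\E[w_2(\bar s/R)\log^+(\bar s\wedge R)],\qquad \log R .
\]

\begin{lemma}\label{l2}
The sequence $\mu$ has the growth stated in Proposition \ref{key}. Uniformly in $t$:
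\begin{enumerate}
\item[(a)] $\E[w_2(z\bar s)(1+|z\bar s|^\delta)]\le C\psi(z)$ for $|z|\le1$, and $h\psi(u/R)\ge c(|u|\wedge R)^\delta$ for $|u|\ge1$.
\item[(b)] $\E[(1+|\ell_t|)s_t^\delta]\le C$ and $h\,\E[(\mu+|\ell_t|)w(s_t/R)(1+(s_t/R)^\delta)]\le C\mu$.
\item[(c)] In cases I and II, $h\,\E[(\mu+|\ell_t|)w_{1+\delta'}(s_t/R)]=o(\mu)$.
\item[(d)] In case I, $s_t^2(1+|\ell_t|)$ is uniformly integrable and $R^2\asymp h$.
\item[(e)] In case II, $\mu\to\infty$, $hR^{-\kappa}\log R=o(\mu)$ and
$h\,\E[|\ell_t-\Lambda\log^+(s_t\wedge R)|\,w(s_t/R)]=o(\mu)$.
\item[(f)] In case III, $h\,\E[(1+|\ell_t-\Lambda\mu|)\,w(s_t/R)]=o(\mu)$.
\end{enumerate}
With $\ell_t$ omitted, (b)--(d) hold for $\bar s$ as well.
\end{lemma}

\begin{proof}
In case I, $\E A^{1+\varepsilon}\le\rho$ for some $\varepsilon>0$. By \eqref{ser}, $s_t^2$ is bounded in $L^{1+\varepsilon}$. So is $s_t^2\ell_t$ if $b$ is truncated, and by \eqref{ui} the truncation changes it arbitrarily little in $L^1$. This gives (d), and hence (b), (c) and the first bound in (a).

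In the other cases, Lemma \ref{l1}(a) gives $\psi(z)\ge c|z|^\kappa$ and $\E[|z\bar s|^\delta;|z\bar s|>1]\le C|z|^\kappa$ for $|z|\le1$, which is the first bound in (a). The second bound follows in all cases from the first and the inequality
\begin{equation}\label{ww}
w_j(\lambda u)\le\lambda^\delta w_j(u)(1+|u|^\delta),\qquad 0<\lambda\le1,\quad j\ge\delta .
\end{equation}
For the remaining claims, split the expectations over the events $r<s_t\le2r$ with dyadic $r\ge\sqrt\omega/2$ and apply Lemma \ref{l1}(a,b). The first bound in (b) follows from $\delta<\kappa_0$.

In case III, $h\asymp R^\kappa$. Since $\delta<\kappa_0<1+\delta$, the terms $hr^{-\kappa}w(r/R)(1+(r/R)^\delta)$ are at most $Ce^{-c|\log(r/R)|}$. This gives (b), (f) and $\mu\sim\kappa_0^{-1}\log h$.

In case II,
\[
1\asymp hR^{-2}\int_1^Rr^{1-\kappa}dr,\qquad \mu\asymp hR^{-2}\int_1^Rr^{1-\kappa}\log r\,dr .
\]
The first integral diverges because $\kappa\to2$. Bounded $r$ thus carry vanishing weight, and $\mu\to\infty$. Restricting the second integral to $[R/K,R]$ shows that $\mu\ge c(\log K)hR^{-\kappa}\log R$ eventually, for each $K$. Hence $hR^{-\kappa}\log R=o(\mu)$. Clearly $\mu\le\log R$, and $\mu\ge c\log R$ if $\kappa\le2$.

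The dyadic terms with $r\ge R$ in (b) and (e), and all those in (c), sum to $O(hR^{-\kappa}\log R)$. The terms with $r<R$ sum to $O(\mu)$ in (b) and to at most $C\varepsilon\mu+C_\varepsilon$ in (e).
\end{proof}

We now turn to characteristic functions. For $s\ge\sqrt\omega$ put $s^+=(\omega+A(y)s^2)^{1/2}$, so that $\sqrt\beta s\le s^+\le Cs\br y$. For $\varpi\in\{y,\dot y\}$ define
\[
LH(s)=\E[e^{izsy}H(s^+)],\qquad N_\varpi H(s)=izs\,\E[\varpi e^{izsy}H(s^+)].
\]
Then $\varphi_m=L^m1$ is the characteristic function of $S_m$ at $z$, viewed as a function of the initial volatility. Put $\bar\varphi_m=\E\varphi_m(\bar s)$, $\cD=s\,\partial/\partial s$ and $\chi(s)=1-\omega/s^2$. Differentiation gives
\begin{equation}\label{ops}
(z\partial_zL)H=N_yH,\qquad \cD LH=N_yH+L(\chi\cD H),\qquad \dot LH=N_{\dot y}H+L^\flat\cD H .
\end{equation}
The dot is taken here at fixed $s$. The operator $L^\flat$ is $L$ with the extra factor $\dot s^+/s^+$ inside the expectation, and this factor is bounded by $C(1+|b(y)|)$.

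\begin{lemma}\label{l3}
Let $\Gamma_m=\exp(-c_0m\psi(z))$ with $c_0>0$ small enough. Then $\|L^mH\|_\infty\le C\Gamma_m\|H\|_\infty$. There is an $m_0$ such that
\begin{gather}
|\varphi_m(s)|\le C\Gamma_m\br{zs}^{-2}\quad(m\ge m_0),\label{dec}\\
|\cD\varphi_{m_0}(s)|+|z\partial_z\varphi_{m_0}(s)|+|\dot\varphi_{m_0}(s)|\le Cw_1(zs)\br z^{-1}.\label{term}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: two periods.} Start from $s_1=s$ and write the first two returns as $se_1$ and $se_2$. The pair $(e_1,e_2)$ has density $G'(e_1)G'(e_2/r)/r$, where $r^2=\omega/s^2+\beta+ae_1^2$. The state $s_3$ is a one-to-one function of $\varrho^2=\beta e_1^2+e_2^2$. For $\chi_1\in\{1,\chi\}$,
\[
L(\chi_1LH)(s)=\E[KH(s_3)],\qquad K=\E[e^{izs(e_1+e_2)}\chi_1(s_2)\mid\varrho].
\]
In polar coordinates for $(\sqrt\beta e_1,e_2)$, the phase is $zs\varrho\sqrt{1+1/\beta}$ times the cosine of a shifted angle.

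The density is bounded below on $1\le\varrho\le2$. The Bessel function satisfies $1-|J_0(u)|\ge cw_2(u)$. Splitting off a uniform component on this annulus gives, for $\chi_1=1$,
\begin{equation}\label{cr}
\E|K|\le1-cw_2(zs).
\end{equation}

Next let $|zs|\ge1$. As a function of the angle, the density times $\chi_1(s_2)$ is bounded and $\frac12$-H\"older with constant $C\br\varrho$. Mollify it on arcs of length $\lambda=|zs|^{-1/3}$. Van der Corput's lemma bounds the angular integral by $C\br\varrho\lambda^{1/2}+C\lambda^{-1}|zs\varrho|^{-1/2}$. Integrate this over $\varrho\le|zs|^{1/24}$, and use $\E\varrho\le C$ for larger $\varrho$. We obtain $\E|K|\le C\br{zs}^{-1/24}$.

Say that $H$ has order $j$ if $|H(s)|\le C\br{zs}^j$. Since $|K|\le1$, the Cauchy--Schwarz inequality shows that $L\chi_1L$ lowers any order $j\le1$ by $1/48$.

\emph{Step 2: exponential decay.} If $|z|$ is bounded away from zero, \eqref{cr} gives the first claim. For small $|z|$ let $k=\lceil1/\psi(z)\rceil$ and $Y=\sum_{i\le k}w_2(zs_{2i-1})$. Let $K_i$ be the factor $K$ of the $i$th pair of periods. By \eqref{cr}, $\E[e^{cY}\prod_i|K_i|]\le1$. Hence
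\[
|L^{2k}H(s)|\le\|H\|_\infty\,\E\prod_i|K_i|^{1/2}\le\|H\|_\infty(\E e^{-cY})^{1/2}.
\]
Let $\bar Y$ be the same sum for the stationary chain driven by the same innovations. Then $\E\bar Y\ge1$. Subadditivity and \eqref{contr} give
\[
\E[w_2(z\bar s_{t+j})\mid\bar s_t]\le\psi(z)+\rho^j|z\bar s_t|^\delta ,
\]
so $\E\bar Y^2\le C$ by Lemma \ref{l2}(a). In the same way $\E(\bar Y-Y)^+\le C|z|^\delta$, uniformly in $s$. The Paley--Zygmund inequality gives $\PP(Y\ge1/4)\ge c$. Thus $\|L^{2k}H\|_\infty\le(1-c)\|H\|_\infty$, and iteration proves the first claim.

\emph{Step 3.} By Step 1, $L^{m_0}$ maps bounded functions to functions of order $-2$ when $m_0$ is large. Together with Step 2 this gives \eqref{dec}.

By \eqref{ops}, each function in \eqref{term} is a finite sum of products of $m_0$ operators applied to $1$. Exactly one factor is $N_y$ or $N_{\dot y}$, and it raises the order by one. At most one factor is $L^\flat$, which does not raise the order. All others are $L$ or $L\chi$, and they contain at least $(m_0-5)/2$ disjoint adjacent pairs. For large $m_0$, each product thus has order $-1$. It is also bounded by $C|zs|$, which gives \eqref{term}.
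\end{proof}

\begin{lemma}\label{l4}
For $m\ge m_0$ and $\varpi\in\{y,\dot y\}$,
\begin{equation}\label{mod}
|\varphi_m(s)-\bar\varphi_m|\le C\Gamma_m|zs|^\delta,\qquad |N_\varpi\varphi_m(s)|\le C\Gamma_mw(zs)\br z^{-1}.
\end{equation}
In cases I and II the first bound also holds with $\delta'$ in place of $\delta$, and
\begin{equation}\label{quad}
N_\varpi\varphi_m(s)=-z^2s^2\,\E[\varpi y]\,\bar\varphi_m+O(|zs|^{1+\delta'}).
\end{equation}
\end{lemma}

\begin{proof}
Put $[H]_j=\sup_s|H(s)|/|zs|^j$ for $0<j\le2$. Since $\chi(s^+)=As^2/(s^+)^2\le1$, we have $[L(\chi H)]_j\le\E[A^{j/2}]\,[H]_j$. Hence \eqref{ops} gives
\begin{equation}\label{rec}
[\cD\varphi_{m+1}]_j\le[N_y\varphi_m]_j+\E[A^{j/2}]\,[\cD\varphi_m]_j .
\end{equation}
By \eqref{dec}, $|N_\varpi\varphi_m(s)|\le C\Gamma_m|zs|\br{zs}^{-2}$ for $m\ge m_0$. Start \eqref{rec} at $m_0$ with $j=\delta$, using \eqref{term}. For $c_0$ small this gives $[\cD\varphi_m]_\delta\le C\Gamma_m$. Integration in $s$, together with $\E\bar s^\delta\le C$ and $s\ge\sqrt\omega$, yields the first bound in \eqref{mod}. As $\E\varpi=0$,
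\begin{equation}\label{Nexp}
N_\varpi\varphi_m(s)=izs\,\bar\varphi_m\,\E[\varpi(e^{izsy}-1)]+O(\Gamma_m|zs|^{1+\delta}).
\end{equation}
This proves the second bound for $|zs|\le1$. For $|zs|>1$ it follows from the bound obtained from \eqref{dec}.

In cases I and II we have $\delta=1$ and $[N_y\varphi_m]_1\le C\Gamma_m$ for all $m\ge0$, so the recursion can start at $m=0$. Then \eqref{Nexp} gives
\[
|N_y\varphi_m(s)|\le C\Gamma_m\min(|zs|,|zs|^2)\le C\Gamma_m|zs|^{\delta'}\qquad(m\ge0).
\]
Run \eqref{rec} again with $j=\delta'$. This gives the first bound in \eqref{mod}, and \eqref{Nexp}, with $\delta'$. Finally $e^{iu}=1+iu+O(|u|^{\delta'})$ and \eqref{ui} give \eqref{quad}.
\end{proof}

\begin{lemma}\label{l5}
The density of $S_h/R$ converges uniformly to a normal or stable density that depends only on $(\theta_0,F)$. The $\alpha$-quantile $q$ of $S_h$ is eventually negative, and $|q|f_h(q)$ has a positive limit.
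\end{lemma}

\begin{proof}
Fix $u>0$ and let $z=u/R$. By stationarity,
\[
\bar\varphi_{m+1}-\bar\varphi_m=\E j_m(\bar s),\qquad j_m(s)=\E[(e^{izsy}-1)\varphi_m(s^+)].
\]
By \eqref{mod} and $\E y=0$, $|j_m(s)|\le Cw(zs)$ for $m\ge m_0$. Lemma \ref{l2}(b) then gives
\begin{equation}\label{inc}
|\bar\varphi_{m+1}-\bar\varphi_m|\le C_u/h\qquad(m\ge m_0).
\end{equation}
Also $\bar\varphi_{m_0}\to1$ and $\varphi_h(s_1)-\bar\varphi_h\to0$.

In cases I and II, Lemma \ref{l4} gives $j_m(s)=-\frac12vu^2w_2(s/R)\bar\varphi_m+O(w_{1+\delta'}(s/R))$. By Lemma \ref{l2}(c) and $v\to1$,
\[
h(\bar\varphi_{m+1}-\bar\varphi_m)=-\tfrac12u^2\bar\varphi_m+o(1)
\]
uniformly in $m\ge m_0$. Hence $\bar\varphi_h\to e^{-u^2/2}$.

In case III let $\Psi$ be the characteristic function, under $P_0$, of $\sum_{t\ge1}y_t\prod_{i<t}A(y_i)^{1/2}$. This series has a finite moment of order $\delta$. We claim that
\[
\varphi_m(s)-\Psi(\lambda)\bar\varphi_m\to0\qquad\text{if }zs\to\lambda\text{ and }m\to\infty .
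\]
For fixed $k$ write $\varphi_m(s)=\E[e^{izS_k}\varphi_{m-k}(s_{k+1})]$. By \eqref{mod} and \eqref{inc}, replacing the last factor by $\bar\varphi_m$ costs $O(\rho^k)+o(1)$. The variable $zS_k$ converges in law to $\lambda$ times the $k$th partial sum of the series. Letting $k\to\infty$ proves the claim.

By Lemma \ref{l1}(a,c), $h\PP(\bar s>\lambda R)\to c_1\lambda^{-\kappa_0}$, where $c_1$ is fixed by $h\psi(1/R)=1$. The bound $|j_m(s)|\le Cw(zs)$ makes small and large values of $\bar s/R$ negligible, since $1+\delta>\kappa_0$. Thus, uniformly in $m\ge\sqrt h$,
\[
h(\bar\varphi_{m+1}-\bar\varphi_m)=\bar\varphi_m\int_0^\infty\E_{P_0}\big[(e^{iu\lambda y}-1)\Psi(u\lambda\sqrt A)\big]\frac{c_1\kappa_0\,d\lambda}{\lambda^{1+\kappa_0}}+o(1).
\]
The integral equals $-c_2u^{\kappa_0}$ for a complex constant $c_2$. Hence $\bar\varphi_h\to\exp(-c_2u^{\kappa_0})$, which is the characteristic function of a strictly stable law.

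In all cases \eqref{dec} and Lemma \ref{l2}(a) bound $|\varphi_h(s_1)|$ at $z=u/R$ by $C\br{u/R}^{-2}\exp\{-c(|u|\wedge R)^\delta\}$. The characteristic functions therefore converge in $L^1$, and the densities converge uniformly. Applying this to the constant sequence $P_0$ and using Assumption \ref{a3}, we see that the limit law has a negative $\alpha$-quantile. Normal and stable densities are positive in the interior of their support, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $h$. The expressions in \eqref{fg} are finite sums of integrals against products of the $G_n(dy_t)$, with at most one factor replaced by $g_n(y_t)dy_t$. Here $g_n$ is the last component of $\dot P_n$. The integrands converge locally uniformly in $(q,y_1,\dots,y_{h-1})$ and are bounded by $C_h\prod_t\br{y_t}$. So $f_h$ and $g_h$ converge locally uniformly. The limiting density is positive and its $\alpha$-quantile is negative. This proves (a). Together with Lemma \ref{l5}, it also gives positivity of the VaR along every sequence of horizons.

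For (b), put
\[
\Delta(z)=iz\,\E[(\dot S_h-\Lambda\mu S_h)e^{izS_h}].
\]
The function $\Delta(z)/(iz)$ is the Fourier transform of $-g_h(q)-\Lambda\mu qf_h(q)$. By Fourier inversion and Lemma \ref{l5}, it suffices to prove
\begin{equation}\label{goal}
\int|\Delta(u/R)|\,\frac{du}{|u|}=o(\mu).
\end{equation}
We have $\dot S_h=\sum_ts_t(\ell_ty_t+\dot y_t)$. Condition each term on its past, and treat the last $m_0$ terms together. With $t_0=h-m_0+1$, this gives
\begin{align}
\Delta(z)={}&\sum_{t<t_0}\E\Big[e^{izS_{t-1}}\big\{(\ell_t-\Lambda\mu)N_y\varphi_{h-t}+N_{\dot y}\varphi_{h-t}\big\}(s_t)\Big]\nonumber\\
&+\E\Big[e^{izS_{t_0-1}}\big\{\ell_{t_0}\cD\varphi_{m_0}+\dot\varphi_{m_0}-\Lambda\mu z\partial_z\varphi_{m_0}\big\}(s_{t_0})\Big].\label{sum}
\end{align}
By \eqref{term} and Lemma \ref{l2}(b), the last term is $O(\mu|z|^\delta)$.

\emph{Step 1: domination.} Let $z=u/R$. For $|u|\le1$, \eqref{mod}, \eqref{ww} and Lemma \ref{l2}(b) give $|\Delta(z)|\le C\mu|u|^\delta$. For $|u|\ge1$ put $\bar u=|u|\wedge R$, so that $w(zs)\le C\bar u^2w(s/R)$. We claim that
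\begin{equation}\label{dom}
|\Delta(z)|\le C\mu\br z^{-1}\{\bar u^2\exp(-c\bar u^\delta)+\rho^h\}.
\end{equation}
The terms with $t\le h/2$ carry the factor $\Gamma_{h-t}\le\exp(-c\bar u^\delta)$, so their sum obeys \eqref{dom}.

For $t>h/2$ the decay must come from the past. Let $j=\lceil h/4\rceil$, $\Pi=\prod_{i=j}^{t-1}A(y_i)$ and $B=\sum_{i=j}^{t-1}b(y_i)$. Let $(s_t^\circ,\ell_t^\circ)$ belong to the recursion restarted at time $j$ from $(\sqrt\omega,0)$. Lemma \ref{l2} applies to this recursion too, and
\[
s_t^2=s_t^{\circ2}+(s_j^2-\omega)\Pi,\qquad
s_t^2\ell_t=s_t^{\circ2}\ell_t^\circ+\tfrac12(s_j^2-\omega)\Pi B+s_j^2\ell_j\Pi .
\]
The last summand contributes at most $|\ell_j|\min(1,s_j^2\Pi/\omega)$ to $|\ell_t|$. By \eqref{contr} and Lemma \ref{l2}(b), deleting it changes the $t$th term of \eqref{sum} by $O(\br z^{-1}\rho^h)$.

What remains has the form $\E[e^{izS_{j-1}}H(s_j)]=L^{j-1}H(s_1)$. Since $w\le1$ and $w(zs)/s^2$ is nonincreasing in $s$,
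\begin{align*}
|H(s)|&\le C\br z^{-1}\E\big[(\mu+|\ell_t^\circ|)w(zs_t^\circ)+(\mu+|B|)\min(1,s^2\Pi/\omega)\big]\\
&\le C\mu\br z^{-1}(\bar u^2/h+s^\delta\rho^h).
\end{align*}
Split $H$ into two parts bounded by these two summands. Apply Lemma \ref{l3} to the first and $\E s_j^\delta\le C$ to the second, and sum over $t$. The last term of \eqref{sum} is handled in the same way, with $w_1$ in place of $w$ and $1$ in place of $\bar u^2/h$. This proves \eqref{dom}.

The term $\rho^h$ and the range $|u|>R$ contribute $o(\mu)$ to \eqref{goal}. By dominated convergence, it remains to show that $\Delta(u/R)=o(\mu)$ for each fixed $u$.

\emph{Step 2: case III.} This follows from \eqref{sum}, \eqref{mod} and Lemma \ref{l2}(f).

\emph{Step 3: cases I and II.} By \eqref{mod} and \eqref{quad},
\[
N_\varpi\varphi_m(s)=-u^2w_2(s/R)\,\E[\varpi y]\,\bar\varphi_m+O(w_{1+\delta'}(s/R)).
\]
Since $\E[y\dot y]=\dot v/2$, Lemma \ref{l2}(c)--(e) gives
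\begin{equation}\label{red}
\Delta(z)=-vu^2\sum_{t<t_0}\bar\varphi_{h-t}\,\E[e^{izS_{t-1}}Y_t]+o(\mu),
\end{equation}
where
\[
Y_t=\begin{cases}(s_t/R)^2\{\ell_t+\dot v/(2v)-\Lambda\}&\text{in case I},\\
\Lambda w_2(s_t/R)\{\log^+(s_t\wedge R)-\mu\}&\text{in case II}.\end{cases}
\]
The stationary mean of $Y_t$ is zero, by the definition of $\Lambda$ in case I and of $\mu$ in case II.

Put $Q_t=\sum_{k\ge0}\E[Y_{t+k}\mid y_1,\dots,y_{t-1}]$; convergence is checked below. In \eqref{red} we may replace $Y_t$ by $Q_t-Q_{t+1}$. Summation by parts and \eqref{inc} bound the sum by
\begin{equation}\label{abel}
C\max_t\E|Q_t|+C\sum_{t<t_0}\E\big[|Q_{t+1}|\,w_1(zs_ty_t)\big].
\end{equation}

In case I, the conditional means of $(s_t^2,s_t^2\ell_t)$ follow a triangular linear recursion with diagonal entries $\E A\le\rho$. Hence $|Q_t|\le Cs_t^2(1+|\ell_t|)/h$. Lemma \ref{l2}(d) shows that \eqref{abel} tends to zero.

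In case II, $Y_t$ is a function of $s_t^2$ that is bounded by $C\log R$ and Lipschitz with constant $CR^{-2}\log R$. Coupling with the stationary chain and using \eqref{contr} gives $|Q_t|\le C(s_t/R)^{\delta'}\log R$. The first term of \eqref{abel} therefore tends to zero. Since $\delta'<2<1+\delta'$, \eqref{ui} and Lemma \ref{l1}(a) bound the second by
\[
Ch\log R\,\max_t\E[(s_t/R)^{\delta'}w_1(s_t/R)]\le ChR^{-\kappa}\log R=o(\mu).
\]
This proves \eqref{goal}.
\end{proof}

\subsection{Bootstrap Lemmas}

We use the following known facts, valid under Assumptions \ref{a1} and \ref{a2} (Francq and Zako\"ian, 2004; BHS, Proposition 1 and its proof). The estimator $\hat\theta_n$ is strongly consistent, $J$ is nonsingular, and $n^{-1}\sum_t\hat\eta_t^2=1$ eventually. On a neighborhood of $\theta_0$, $\sup_\theta|D_t(\theta)|$ has a finite twelfth moment, and $\tilde\sigma_t(\theta)-\sigma_t(\theta)$ and its gradient are almost surely $O(\rho^t)$, uniformly in $\theta$. With $\hat D_t=\partial\log\tilde\sigma_t(\hat\theta_n)/\partial\theta$,
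\begin{equation}\label{qml}
\begin{split}
\sqrt n(\hat\theta_n-\theta_0)&=\tfrac12J^{-1}n^{-1/2}\textstyle\sum_tD_t(\eta_t^2-1)+o_p(1),\\
\sqrt n(\hat\theta_n^*-\hat\theta_n)&=\tfrac12J^{-1}n^{-1/2}\textstyle\sum_t\hat D_t(\eta_t^{*2}-1)+o_p(1).
\end{split}
\end{equation}
Probabilities refer jointly to the data and the resampling.

The next lemma is a weighted form of the residual expansions of Berkes and Horv\'ath (2003) and BHS. It applies to the original and the bootstrap residuals alike. Put $K_n=n^{1/(2\nu')}$.

\begin{lemma}\label{l6}
Let $H_n$ be distribution functions with $\|\sqrt n(H_n-F)-g\|\to0$ for some $g\in\cC$. Let $y_1,\dots,y_n$ be adapted to a filtration, each with law $H_n$ and independent of the past. For $|u|\le M$, let $\xi_t(u)$ be predictable, bounded by $n^{-1/3}$ and $1$-Lipschitz in $u$. Then
\[
\sup_{|u|\le M,\,|y|\le K_n}\frac{\br y^\nu}{\sqrt n}\Big|\sum_{t=1}^n\big[\ind\{y_t\le ye^{\xi_t(u)}\}-\ind\{y_t\le y\}-yf(y)\xi_t(u)\big]\Big|=o_p(1).
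\]
\end{lemma}

\begin{proof}
Uniformly in $y$ and $|\xi|\le n^{-1/3}$,
\[
H_n(ye^\xi\pm n^{-1})-H_n(y)=yf(y)\xi+o(n^{-1/2}\br y^{-\nu}).
\]
Put $r=\sqrt n\br y^{-\nu}$, which is at least a positive power of $n$ on $|y|\le K_n$. Shift the thresholds $ye^{\xi_t(u)}$ by $\pm n^{-1}$. Up to $o(r)$, the sum is then a martingale with bounded increments. Its predictable variation is at most
\[
C(n^{2/3}\br y^{-p}+r)\le C(n^{-1/3}r^2+r).
\]
By Freedman's (1975) inequality, it exceeds $\varepsilon r$ in absolute value with probability at most $2\exp\{-c_\varepsilon\min(n^{1/3},r)\}$. Take a union bound over a grid of mesh $n^{-3}$ in $(y,u)$. The shifted thresholds at a nearest grid point bracket those at $(y,u)$, so monotonicity completes the proof.
\end{proof}

Let $F_n$ be the empirical distribution function of the $\eta_t$. Let $(U,\mathbb B)$ be the joint Gaussian limit of the first expression in \eqref{qml} and of $\sqrt n(F_n-F)$. Put
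\[
\tilde g(y)=\mathbb B(y)+yf(y)\Omega'U,\qquad W=\Big(U,\ \tilde g-f\int\tilde g\Big).
\]

\begin{lemma}\label{l7}
The pair $(\zeta_n,W_n)$ converges weakly to $(\zeta,W)$, with $\zeta$ independent of $W\in\R^3\times\cC$. The bootstrap law of $W_n^*$ converges weakly in probability to the law of $W$. For $G=\hat G_n$ and $G=\hat G_n^*$, both $\sup_y\br yG'(y)$ and the $\frac12$-H\"older constant of $G'$ are $O_p(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: residuals.} Take $\xi_t(u)=\log\{\tilde\sigma_t(\theta_0+u/\sqrt n)/\sigma_t(\theta_0)\}$, and replace it by zero for those $t$ at which the bounds of Lemma \ref{l6} fail. We have $\max_t\sup_\theta|D_t(\theta)|=O_p(n^{1/12})$. With probability tending to one, only indices $t\le\log^2n$ are therefore affected. They contribute $O(K_n^\nu n^{-1/2}\log^2n)=o(1)$. The ergodic theorem gives $n^{-1/2}\sum_t\xi_t(u)\to\Omega'u$ in probability, uniformly in $|u|\le M$.

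The volatility ratios are $O_p(1)$ uniformly in $t$. The largest innovation, residual and bootstrap residual are thus $O_p(n^{1/p})=o_p(K_n)$ in absolute value. Hence the range $|y|>K_n$ is negligible, and Lemma \ref{l6} with $H_n=F$ gives
\begin{equation}\label{res}
\big\|\sqrt n(\hat F_n-F_n)-yf(y)\Omega'\sqrt n(\hat\theta_n-\theta_0)\big\|=o_p(1).
\end{equation}
The uniform empirical process converges weakly in the norm $\sup_t|\cdot|/\{t(1-t)\}^{c}$ for each $c<1/2$ (Shorack and Wellner, 1986). Consequently, empirical processes of iid draws from $H_n$ converge weakly to $\mathbb B$ in $\|\cdot\|$ whenever
\begin{equation}\label{tail}
H_n\to F\ \text{uniformly},\qquad H_n(y)(1-H_n(y))\le C\br y^{-\nu-\nu'} .
\end{equation}
Take $H_n=F$. The martingale central limit theorem, \eqref{qml} and \eqref{res} show that $\sqrt n(\hat\theta_n-\theta_0,\hat F_n-F)$ converges weakly to $(U,\tilde g)$.

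For fixed $k$, deleting the last $k$ terms from the linear approximations changes them by $o_p(1)$ and makes them independent of the last $k$ innovations. As $k\to\infty$, $\zeta_n$ is approximated in probability by functions of those innovations, uniformly in $n$. This proves independence of the limits.

\emph{Step 2: bootstrap residuals.} Condition on the data and take $H_n=\hat F_n$. By Step 1 and an almost sure representation, Lemma \ref{l6} applies with $\xi_t(u)=\log\{\tilde\sigma_t(\hat\theta_n+u/\sqrt n)/\tilde\sigma_t(\hat\theta_n)\}$. This gives the bootstrap version of \eqref{res}.

Condition \eqref{tail} holds with a tight constant, because $\hat F_n$ is supported in $[-K_n,K_n]$ with probability tending to one and $n^{-1/2}\le C\br y^{-\nu'}$ there. As $\nu+\nu'>4$, it also makes $\eta_t^{*4}$ uniformly integrable. The averages of $\hat D_t$ and $\hat D_t\hat D_t'$ tend to $\Omega$ and $J$, and $\max_t|\hat D_t|=o_p(\sqrt n)$. Lindeberg's theorem gives joint convergence with the second expression in \eqref{qml}. The bootstrap limit is again $(U,\tilde g)$.

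\emph{Step 3: centering and smoothing.} Let $H_n$ be the empirical distribution function of either set of residuals, and let $\tilde g_n=\sqrt n(H_n-F)$. The mean of $H_n$ is $-n^{-1/2}\int\tilde g_n$. Since $\tilde g_n$ has a weak limit in $\cC$, shifting and smoothing change it by $o_p(1)$. Smoothing changes $F$ by $O(n^{-2/3})$ in $\|\cdot\|$. The distribution $G$ obtained from \eqref{smooth} therefore satisfies
\[
\sqrt n(G-F)=\tilde g_n-f\int\tilde g_n+o_p(1),
\]
which gives the limits of $W_n$ and $W_n^*$.

Finally, $G'$ is a shifted and smoothed copy of $f$ plus a remainder. The remainder has norm $O_p(n^{-1/6})$, and its derivative has norm $O_p(n^{1/6})$. Since $\min(n^{-1/6},n^{1/6}|d|)\le|d|^{1/2}$, the last claim follows.
\end{proof}

\end{document}
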